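\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Deterministic Unconstrained Submodular Maximization:\\ The Optimal Advantage over $1/2$ and Its Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximizing a non-negative submodular function over all subsets of an $n$-element ground set is a basic problem of combinatorial optimization. Buchbinder and Feldman gave a deterministic $1/2$-approximation for it using $O(n^2)$ value queries. The constant $1/2$ is optimal, but the known hardness leaves room for an advantage over $1/2$ that vanishes with $n$. We ask how large this advantage can be for a deterministic algorithm, and what it costs.

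For every $K\le n$ we obtain a deterministic $(1/2+\Omega(\sqrt K/n))$-approximation using $n^{1+o(1)}K$ queries and operations. With $O(n^{2+\delta})$ queries and operations, for any constant $\delta>0$, the ratio becomes $1/2+\Omega(\sqrt{\log n/n})$. Up to a constant factor, no algorithm making polynomially many queries has a larger advantage, even if it is randomized. We also study algorithms that, like ours, build their queries by changing one element at a time. In this class an advantage of $1/\sqrt n$ takes $n^{2\pm o(1)}$ changes deterministically, and only $n^{1+o(1)}$ with randomization. The main idea is to run many copies of the double greedy algorithm side by side, each biased towards a different word of a covering code, and to prevent the function from penalizing any of these biases.
\end{abstract}

\section{Introduction}

Random choices often lead to the simplest and fastest approximation algorithm for a problem, and it is natural to ask what is lost when they are forbidden. The loss may be in the quality of the solution or in the effort needed to find it. This paper studies both kinds of loss for submodular maximization.

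Let $\cN$ be a ground set of size $n$. A function $f\colon 2^\cN\to\bR$ is \emph{submodular} if the marginal value $f(S\cup\{u\})-f(S)$ of an element $u\notin S$ can only decrease as $S$ grows. Cuts in graphs, coverage functions and entropy are standard examples. In \emph{unconstrained submodular maximization} we are given a non-negative submodular function and look for a set of largest value. The algorithm learns about $f$ by asking a value oracle for the values of sets of its choice.

The randomized double greedy algorithm~\cite{BFNS12} is a $1/2$-approximation for this problem. Buchbinder and Feldman~\cite{BF18} obtained the same ratio deterministically with $O(n^2)$ queries. These results are optimal in the sense that a ratio of $1/2+\eps$ requires $e^{\Omega(\eps^2n)}$ queries~\cite{FMV11}. However, this bound allows a polynomial time algorithm to have a ratio as large as $1/2+\Theta(\sqrt{\log n/n})$. We call the amount by which a ratio exceeds $1/2$ its \emph{advantage}. The quantity $\sqrt{\log n/n}$ is the largest deviation one expects among polynomially many random samples, so it is not clear that a deterministic algorithm can attain it.

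\subsection{Our results}

We show that this advantage can be attained deterministically. The result is one point on a trade-off that starts at an almost linear number of queries.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ and a {\bf deterministic} algorithm that, given a non-negative submodular function $f$ and integers $1\le L\le K\le n$, approximates $\max_{S\subseteq\cN}f(S)$ within a ratio of
\[
 \frac12+c\cdot\frac{\sqrt{KL}}{n}\enspace.
\]
The algorithm uses $n^{1+o(1)}\cdot K\cdot 2^{CL}$ value queries and other operations.
\end{theorem}

The $o(1)$ term depends only on $n$. Operations are counted with unit cost arithmetic, and a set that differs from an earlier set in one element is stored as a pointer and that element. Writing every query out in full costs another factor of $O(n)$ in time.

Already for $K=L=1$, Theorem~\ref{thm:main} improves on~\cite{BF18} in both the ratio and the number of queries. Substituting $(K,L)=(n^{1-o(1)},1)$, $(n,\Theta(\delta\log n))$ and $(n,\lceil \eps^2n/c^2\rceil)$ gives the following.

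\begin{corollary}\label{cor:main}
Deterministic algorithms achieve the following ratios.
\begin{enumerate}
\item $1/2+n^{-1/2-o(1)}$, with $O(n^2)$ queries and operations.
\item $1/2+\Omega(\sqrt{\delta\log n/n})$, with $O(n^{2+\delta})$ queries and operations, for every constant $\delta>0$.
\item $1/2+\eps$, with $n^{2+o(1)}2^{O(\eps^2n)}$ queries and operations, for every $0<\eps\le c$.
\end{enumerate}
\end{corollary}

The last two items match the hardness of~\cite{FMV11}. Hence, for a budget of $q$ queries with $n^{2+\delta}\le q\le 2^n$, the best advantage is $\Theta_\delta(\sqrt{\log q/n})$, with or without randomization.

Our second result shows that the quadratic cost is necessary for a natural class of algorithms. An \emph{incremental} algorithm keeps a pool of sets, initially $\{\varnothing,\cN\}$, and may query or output only sets from the pool. An \emph{update} picks any set $S$ of the pool and any element $u$, and puts $S\triangle\{u\}$ in the pool. All other computation is free. Greedy, local search, double greedy, the algorithm of~\cite{BF18} and our algorithm all work in this way.

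\begin{theorem}\label{thm:hard}
Consider a {\bf deterministic} incremental algorithm for unconstrained submodular maximization.
\begin{enumerate}
\item If it makes at most $T$ updates, where $T\ge n$, then its advantage is $O(T^{1/4}\log^2T/n)$. In particular, an advantage of $\Omega(1/\sqrt n)$ requires $\Omega(n^2/\log^8n)$ updates.
\item If it uses every element in at most $r$ updates, where $r \ge 1$, then its advantage is $O(\sqrt r\log^2(nr)/n)$.
\end{enumerate}
In contrast, a randomized incremental algorithm achieves an advantage of $\Omega(1/\sqrt n)$ in expectation with $n^{1+o(1)}$ updates.
\end{theorem}

For $L=1$ our algorithm uses every element in at most $n^{o(1)}K$ updates. Thus, it matches the second bound up to a factor of $n^{o(1)}$ for every $K\le n$. Note that Theorem~\ref{thm:hard} bounds updates. It is not a lower bound on the number of arbitrary value queries.

\paragraph{Technique.}
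The analysis of double greedy uses a potential that does not decrease in expectation, whether or not the current element belongs to the optimal solution. A biased decision raises the potential if the bias agrees with the optimal solution, and lowers it otherwise. We try every word of a covering code as the vector of biases, so that one of them has a significant agreement. Three difficulties arise.

First, the effect of a bias depends on marginal values, which differ between the runs. We process the elements of a constant factor approximate solution first. This gives lower bounds on the marginal values that are common to all the runs and have a large sum. Second, the function may penalize a bias it can predict. We therefore advance all the runs together, and multiply each coordinate of the code by a sign chosen after the relevant marginal values are known. Third, each run must be derandomized with error $o(1/n)$, and a quadratic cost per run would make the total cubic. We reduce this cost to $n^{1+o(1)}$ using small distributions in which the two sets of double greedy are independent of each other.

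\subsection{Previous Results}

Constant ratios for unconstrained submodular maximization were first proved by Feige, Mirrokni and Vondr\'ak~\cite{FMV11}, who obtained roughly $1/3$ deterministically and $2/5$ with randomization. Buchbinder, Feldman, Naor and Schwartz~\cite{BFNS12} introduced double greedy, which makes $O(n)$ queries. Its ratio is $1/3$ in the deterministic version and $1/2$ in the randomized one. Dobzinski and Mor~\cite{DM15} raised the deterministic ratio to roughly $2/5$, and Buchbinder and Feldman~\cite{BF18} reached $1/2$. We know of no published deterministic algorithm with a better worst case ratio. On the negative side, besides~\cite{FMV11}, every constant ratio above $1/4$ requires $\Omega(n/\log n)$ queries~\cite{LFKK22}.

Much of the later work concerns adaptivity. Randomized $(1/2-\eps)$-approximations with few rounds of queries appear in~\cite{CFK19,ENV18,EN27}, and a deterministic non-adaptive $(1/4-\eps)$-approximation appears in~\cite{AUV26}. Li, Liu and Vondr\'ak~\cite{LLV20} exceed $1/2$ by a randomized algorithm on those instances where a one round algorithm falls short of $1/2$. Derandomization has also advanced for matroid constraints~\cite{BF24,CLSZ26}, with ratios below $1/2$ for non-monotone functions.

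Several of our ingredients come from earlier work. The potential is that of~\cite{BFNS12}. Keeping an explicit small distribution over the states of double greedy, and updating it by a sorting rule that splits few states, is the method of~\cite{BF18}. The quadratic slack in the analysis of double greedy was exploited in~\cite{RW18,LLV20,EN27}. Our signs are chosen by a pessimistic estimator~\cite{R88}. Our code follows the plan of Rabani and Shpilka~\cite{RS10}, who combine blocks, an expander and an enumeration of signs. We give a self-contained variant because we need almost linear size. Finally, the hard functions are essentially those of~\cite{FMV11}, and we combine them with Banaszczyk's theorem~\cite{B98} through a dyadic decomposition that is standard in discrepancy theory.

\section{Additional Notation}\label{sec:notation}

We write $S+u$ and $S-u$ for $S\cup\{u\}$ and $S\setminus\{u\}$, and $f(u\mid S)$ for $f(S+u)-f(S)$. Fix an optimal set $OPT$. Let $o_u=1$ if $u\in OPT$, and $o_u=-1$ otherwise. We assume that $n$ exceeds a large enough absolute constant, since smaller instances can be solved exactly.

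As a preprocessing step we run deterministic double greedy~\cite{BFNS12}, which uses $O(1)$ updates per element and returns a set $A$ with $f(A)\ge f(OPT)/3$. If $f(A)=0$, then every set is optimal. Otherwise, we scale $f$ so that $f(A)=1/3$. From now on all the values of $f$ lie in $[0,1]$. Let
\[
 B=\lceil3\log_2n\rceil\qquad\text{and}\qquad \eta=2^{-B}\le n^{-3}\enspace.
\]

\paragraph{States.}
A \emph{state} is a pair $(X,Y)$ with $X\subseteq Y\subseteq\cN$. The elements of $Y\setminus X$ are \emph{free} in it. Its potential, which is used only in the analysis, is
\[
 \Psi(X,Y)=f(X)+f(Y)+2f((OPT\cup X)\cap Y)\enspace.
\]
Note that $0\le\Psi\le4$, that $\Psi(S,S)=4f(S)$, and that $\Psi(\varnothing,\cN)\ge2f(OPT)+f(\varnothing)$.

\begin{observation}[\cite{BFNS12}]\label{obs:step}
Let $u$ be free in $(X,Y)$, and let $a=f(u\mid X)$ and $b=f(Y-u)-f(Y)$. Then $a+b\ge0$, and
\[
 \Psi(X+u,Y)-\Psi(X,Y)\ge a-b+o_ub\enspace,\qquad
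 \Psi(X,Y-u)-\Psi(X,Y)\ge b-a-o_ua\enspace.
\]
\end{observation}
\begin{proof}
Let $P=((OPT\cup X)\cap Y)-u$. Since $X\subseteq P\subseteq Y-u$, submodularity gives $a\ge f(u\mid P)\ge-b$. If $u\in OPT$, then the two differences equal $a$ and $b-2f(u\mid P)$. Otherwise, they equal $a+2f(u\mid P)$ and $b$.
\end{proof}

\paragraph{Bundles.}
Let $I$ be a set of $s=48B$ indices, divided into levels $1,\dots,B$ of $48$ indices each. Let $\pi$ be the distribution on $I$ that gives each index of level $\ell$ the probability $2^{-\ell}/(48(1-\eta))$. We need the following property of $\pi$, which is proved in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:round}
Given $v\in\bR^I$ and $p\in[\frac1{24},\frac{23}{24}]$, one can find in $O(s)$ operations a set $J\subseteq I$ such that $|\pi(J)-p|\le\eta$ and $\sum_{i\in J}\pi_iv_i\ge p\sum_{i\in I}\pi_iv_i$.
\end{lemma}

A \emph{bundle} consists of sets $(X_i)_{i\in I}$ and $(Y_j)_{j\in I}$ such that $X_i\subseteq Y_j$ for all $i$ and $j$. It represents the random state $(X_i,Y_j)$, where $i$ and $j$ are drawn {\bf independently} from $\pi$. Thus, a bundle has $s^2$ states, counted with repetitions. Its potential is the expectation of $\Psi$. The \emph{trivial bundle} of a state $(X,Y)$ has $X_i=X$ and $Y_j=Y$ for all $i,j$.

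Suppose that $u$ is free in every state of a bundle. The \emph{marginals} of the bundle are
\[
 a=\bE_i[f(u\mid X_i)]\qquad\text{and}\qquad b=\bE_j[f(Y_j-u)-f(Y_j)]\enspace.
\]
They can be computed with $O(s)$ queries, and $a+b\ge0$. The bundle may make one of the following \emph{moves} on $u$, each of which leaves it a bundle.
\begin{itemize}
\item A \emph{full addition} adds $u$ to every $X_i$. A \emph{full removal} removes $u$ from every $Y_j$. These moves have fraction $p=1$.
\item An \emph{addition of fraction} $p\in[\frac1{24},\frac{23}{24}]$ applies Lemma~\ref{lem:round} with $v_i=f(u\mid X_i)$, and adds $u$ to $X_i$ for every $i\in J$. A \emph{removal of fraction} $p$ applies the lemma with $v_j=f(Y_j-u)-f(Y_j)$, and removes $u$ from $Y_j$ for every $j\in J$.
\end{itemize}
The \emph{size} of an addition of fraction $p$ is $pb$, and the size of a removal of fraction $p$ is $pa$.

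\begin{lemma}\label{lem:moves}
Suppose that $g$ bundles with positive marginals make one move each on $u$. Let $W^+$ and $W^-$ be the total sizes of the additions and of the removals. Let $\rho>0$ be such that $a/b\ge\rho$ in every adding bundle and $a/b\le\rho$ in every removing bundle. Then the sum of the potentials increases by at least
\[
 W^-\cdot\frac{(\rho-1)^2}{\rho}+(W^+-W^-)(\rho-1+o_u)-2\eta g\enspace.
\]
\end{lemma}
\begin{proof}
Consider an addition of size $w=pb$, and let $J=I$ if it is full. By Observation~\ref{obs:step} and the independence of the two indices, it increases the potential by at least
\[
 \sum_{i\in J}\pi_if(u\mid X_i)+\pi(J)(o_u-1)b\ge pa+p(o_u-1)b-2\eta\ge w(\rho-1+o_u)-2\eta\enspace.
\]
In the same way, a removal of size $w$ increases it by at least $w(1/\rho-1-o_u)-2\eta$. Add these bounds and use $\rho+1/\rho-2=(\rho-1)^2/\rho$.
\end{proof}

\paragraph{Types of bundles.}
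With respect to $u$, a bundle is \emph{lopsided} if $a\ge3b$ or $b\ge3a$. Any other bundle has $a,b>0$ and $1/3<a/b<3$. Such a bundle is \emph{negligible} if $\min\{a,b\}\le\eta$. Otherwise, it belongs to the \emph{class} $\sigma\in\{2^{-1},\dots,2^{-B}\}$ for which $\sigma<\min\{a,b\}\le2\sigma$. There are $B$ classes, and
\begin{equation}\label{eq:class}
 a,b\in[\sigma,6\sigma]\quad\text{for every bundle of class }\sigma\enspace.
\end{equation}
Lopsided and negligible bundles are called \emph{easy}. The \emph{default move} of an easy bundle is a full addition if it is negligible or $a\ge3b$, and a full removal otherwise.

\begin{observation}\label{obs:easy}
The default move increases the potential of an easy bundle by at least $\max\{a,0\}/3-6\eta$.
\end{observation}
\begin{proof}
We use Observation~\ref{obs:step}. If $a\ge3b$, then $a\ge0$ because $a+b\ge0$, and a full addition gains at least $\min\{a,a-2b\}\ge a/3$. Symmetrically, if $b\ge3a$, then $b \ge 0$ and a full removal gains at least $b/3\ge\max\{a,0\}$. A negligible bundle has $a>0$ and $0<b\le3\eta$, so a full addition gains at least $a-6\eta$.
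\end{proof}

\section{Completing a State}\label{sec:complete}

In this section we show how to turn any state $(X,Y)$ into a set of value at least $\Psi(X,Y)/4-o(1/n)$ at an almost linear cost. The procedure is given as Algorithm~\ref{alg:complete}. It makes one pass over the free elements using $m$ bundles. Every element gets a full move in nearly all the bundles, and the few exceptions are left to a recursion of depth $D$. The parameters are
\[
 D=\big\lceil\sqrt{\log_2n}\,\big\rceil\qquad\text{and}\qquad m=83B\cdot8^D\enspace.
\]

\begin{algorithm}[!ht]
\caption{\textsf{Complete}$(X,Y,t)$}\label{alg:complete}
\DontPrintSemicolon
\lIf{$X=Y$ or $t=0$}{\Return $X$.}
Create $m$ copies of the trivial bundle of $(X,Y)$.\;
\ForEach{$u\in Y\setminus X$}{
 Compute the marginals and the type of every bundle with respect to $u$.\;
 Make the default move in every easy bundle.\;
 \ForEach{non-empty class $\sigma$}{
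  Number its bundles $1,\dots,g$ so that their marginals obey $a_1/b_1\ge\dots\ge a_g/b_g$.\;
  Find $z\in\{0,\dots,g\}$ for which $\Delta=\sum_{j\le z}b_j-\sum_{j>z}a_j$ obeys $|\Delta|\le6\sigma$.\;
  \If{$z\ge12$ and $g-z\ge12$}{
   Bundles $1,\dots,12$ make additions of fraction $1-(6\sigma+\Delta/2)/\sum_{j\le12}b_j$.\;
   Bundles $13,\dots,z$ make full additions.\;
   Bundles $z+1,\dots,g-12$ make full removals.\;
   Bundles $g-11,\dots,g$ make removals of fraction $1-(6\sigma-\Delta/2)/\sum_{j>g-12}a_j$.\;
  }
 }
}
\Return the best of the sets \textsf{Complete}$(X',Y',t-1)$ over all states $(X',Y')$ of all the bundles.\;
\end{algorithm}

The basic properties of a pass are collected in the next observation.

\begin{observation}\label{obs:complete}
In the iteration of Algorithm~\ref{alg:complete} that handles an element $u$:
\begin{enumerate}
\item The index $z$ exists, and the fractions of the non-full moves lie in $[\frac14,\frac{23}{24}]$.
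\item All the bundles, except for at most $83B$, make a full move.
\item The average potential of the $m$ bundles decreases by at most $6\eta$.
\end{enumerate}
\end{observation}
\begin{proof}
No earlier iteration makes a move on $u$, so $u$ is free in all the states and the marginals are defined. Fix a class $\sigma$. As $z$ goes from $0$ to $g$, the value $\Delta$ goes from negative to positive, in steps of at most $12\sigma$ by~\eqref{eq:class}. Hence, some $z$ gives $|\Delta|\le6\sigma$. The numbers $6\sigma\pm\Delta/2$ then lie in $[3\sigma,9\sigma]$, and the sums dividing them lie in $[12\sigma,72\sigma]$. This proves the first item.

If the class makes moves, then exactly $24$ of them are not full. If $z\le11$, then
\[
 (g-z)\sigma\le\sum_{j>z}a_j\le\sum_{j\le z}b_j+6\sigma\le72\sigma\enspace,
\]
so $g\le83$. The case $g-z\le11$ is symmetric. Summing over the $B$ classes proves the second item.

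In a class that makes moves, the total sizes obey
\[
 W^+-W^-=\Delta-(6\sigma+\Delta/2)+(6\sigma-\Delta/2)=0\enspace.
\]
By Lemma~\ref{lem:moves} with $\rho=a_z/b_z$, the class loses at most $2\eta$ per bundle. By Observation~\ref{obs:easy}, an easy bundle loses at most $6\eta$. The remaining bundles do not change.
\end{proof}

\begin{lemma}\label{lem:complete}
\textsf{Complete}$(X,Y,D)$ returns a set $S$ with $4f(S)\ge\Psi(X,Y)-(6D+4)/n^2$. It makes $n^{1+o(1)}$ queries and operations. It is incremental when $X$ and $Y$ are in the pool, and it uses every element in at most $n^{o(1)}$ updates.
\end{lemma}
\begin{proof}
We show by induction on $t$ that, for a state with $k$ free elements, the output $S$ of \textsf{Complete}$(X,Y,t)$ obeys
\begin{equation}\label{eq:induction}
 4f(S)\ge\Psi(X,Y)-k\,(6\eta t+4\cdot8^{-Dt})\enspace.
\end{equation}
If $k=0$, this is an equality. If $k\ge1$ and $t=0$, it follows from $\Psi\le4$. Otherwise, pick a uniformly random bundle at the end of the pass, and draw a state $(X',Y')$ from it. Let $k'=|Y'\setminus X'|$. A full move on $u$ leaves $u$ free in no state of the bundle, so Observation~\ref{obs:complete} gives
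\[
 \bE[\Psi(X',Y')]\ge\Psi(X,Y)-6\eta k\qquad\text{and}\qquad\bE[k']\le\frac{83B}{m}\cdot k=8^{-D}k\enspace.
\]
The best recursive output is at least as good as the expected one. By the induction hypothesis,
\[
 4f(S)\ge\Psi(X,Y)-6\eta k-8^{-D}k\,\big(6\eta(t-1)+4\cdot8^{-D(t-1)}\big)\enspace,
\]
which implies~\eqref{eq:induction}. The guarantee of the lemma is the case $t=D$, since $k\le n$, and both $\eta$ and $8^{-D^2}$ are at most $n^{-3}$.

It remains to bound the cost. An element that is free in a call is free in at most $\Lambda=83Bs^2=O(\log^3n)$ of the calls made directly by it. Thus, it is free in at most $(D+1)\Lambda^D$ calls overall. A call that makes a pass uses each of its free elements in $O(ms)$ updates and queries, and updates no other element. It performs $O(ms^2\log m)$ further operations per free element. This covers the sorting, the lists of free elements of its recursive calls, and those recursive calls that return at once. The total cost per element is therefore
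\[
 O(D\Lambda^Dms^2\log m)=2^{O(\sqrt{\log n}\,\log\log n)}=n^{o(1)}\enspace.\qedhere
\]
\end{proof}

\section{Unconstrained Submodular Maximization}\label{sec:main}

By Lemma~\ref{lem:complete}, it is enough to produce a short list of states, one of which has a potential noticeably larger than $2f(OPT)$. Algorithm~\ref{alg:main} does so using the following code, which is constructed in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:code}
Given integers $1\le L\le K$, one can deterministically list a set $\cC\subseteq\{-1,1\}^K$ of size at most $K2^{O(L)}$, using $K^2\log(2K)\,2^{O(L)}$ operations, such that every $y\in\bR^K$ obeys
\[
 \max_{h\in\cC}\,\langle h,y\rangle\ge\frac1{32}\sqrt{\frac LK}\cdot\|y\|_1\enspace.
\]
\end{lemma}

Order the elements as $u_1,\dots,u_n$ so that the elements of $A$ come first. Let $o_i=o_{u_i}$ and
\[
 \tau_i=\max\{0,\,f(u_i\mid\{u_1,\dots,u_{i-1}\})\}\enspace.
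\]
We write $\tau(Z)=\sum_{i\in Z}\tau_i$ for $Z\subseteq[n]=\{1,\dots,n\}$. Since $A$ is a prefix of the order,
\begin{equation}\label{eq:mass}
 f(\varnothing)+\tau([n])\ge f(A)=1/3\enspace.
\end{equation}

Let $Z$ consist of the $K$ indices with the largest values $\tau_i$. Let $Z_0$ consist of the $k_0=\min\{K,L+\lceil\log_2K\rceil\}$ indices of $Z$ with the largest values, and let $Z_1=Z\setminus Z_0$. Set $\theta=\tau(Z_0)/k_0$, so that $\tau_i\le\theta$ for every $i\in Z_1$. The family of \emph{patterns} is $\cH=\cH_0\cup\cH_1\subseteq\{-1,0,1\}^n$, where:
\begin{itemize}
\item $\cH_0$ contains all the vectors that are $\pm1$ on $Z_0$ and $0$ elsewhere.
\item $\cH_1$ is obtained by writing the words of $\cC$ on the coordinates of $Z$, and then setting all the coordinates outside $Z_1$ to $0$.
\end{itemize}
We have $|\cH|\le K2^{O(L)}$, and hence $\ln|\cH|\le C_1k_0$ for an absolute constant $C_1$.

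The algorithm keeps $3B$ bundles for each pattern. With respect to the current element, a \emph{unit} is either one easy bundle or a pair of bundles of the same class. The \emph{ratio} $\rho$ of a unit is $1$ in the first case, and the larger of the two values $a/b$ in the second case.

\begin{algorithm}[!ht]
\caption{\textsf{Biased Double Greedy}$(f,K,L)$}\label{alg:main}
\DontPrintSemicolon
For every $h\in\cH$, create $3B$ copies of the trivial bundle of $(\varnothing,\cN)$, and set $\Pi_h\gets1$.\;
\ForEach{$i\in Z$, in increasing order}{
 \ForEach{$h\in\cH$}{
  Choose $B$ disjoint units, with respect to $u_i$, among the bundles of $h$.\;
  Let $\xi_{h,i}$ be the average of $\rho-1$ over these units.\;
 }
 \eIf{$i\in Z_0$}{Set $\eps_i\gets1$.\;}{
  For every $h$, let $x_{h,i}=\tau_ih_i\xi_{h,i}/(4\theta)$ (or $0$ if $\theta=0$).\;
  Choose $\eps_i\in\{-1,1\}$ such that $\eps_i\sum_h\Pi_hx_{h,i}\ge0$.\;
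  For every $h$, set $\Pi_h\gets\Pi_h\cdot(1-\eps_ix_{h,i})$.\;
 }
 \ForEach{$h\in\cH$ and each unit chosen for $h$}{
  If the unit is an easy bundle, make its default move.\;
  If it is a pair of class $\sigma$, make an addition of size $\sigma/2+\eps_ih_i\tau_i/24$ in the bundle with the larger $a/b$ (breaking ties arbitrarily), and a removal of size $\sigma/2$ in the other.\;
 }
}
\Return the best of the sets \textsf{Complete}$(X,Y,D)$ over all states $(X,Y)$ of all the bundles.\;
\end{algorithm}

We first check that the algorithm is well defined.

\begin{observation}\label{obs:main}
In the iteration of Algorithm~\ref{alg:main} that handles an index $i$:
\begin{enumerate}
\item Every pattern has $B$ disjoint units.
\item Every bundle obeys $\max\{a,0\}\ge\tau_i$. In particular, $\tau_i\le6\sigma$ for every non-empty class $\sigma$.
\item The moves made by pairs have fractions in $[\frac1{24},\frac34]$.
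\item If $i\in Z_1$, then $|x_{h,i}|\le1/2$ for every $h$.
\end{enumerate}
\end{observation}
\begin{proof}
Pairing up the bundles of a pattern inside each class leaves at most one bundle per class unused. So at least $2B$ bundles are covered by disjoint units, which gives the first item. Earlier iterations moved only elements of $\{u_1,\dots,u_{i-1}\}$. Hence, every state $(X,Y)$ of every bundle has $u_i$ free and $X\subseteq\{u_1,\dots,u_{i-1}\}$. The second item now follows from submodularity and~\eqref{eq:class}. It implies that both sizes used by a pair lie in $[\sigma/4,3\sigma/4]$. A fraction is a size divided by a marginal, which lies in $[\sigma,6\sigma]$, and this gives the third item. The last item holds because $|\xi_{h,i}|\le2$ and $\tau_i\le\theta$.
\end{proof}

Let $\Psi_h$ be the average potential of the bundles of $h$ at the end of the main loop, and let
\[
 R_{h,i}=\tau_i\left(\frac{\xi_{h,i}^2}{36}+\frac{\eps_ih_i\xi_{h,i}}{24}\right)\enspace,\qquad
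 G_h=\frac1{24}\sum_{i\in Z}h_i\eps_io_i\tau_i+\sum_{i\in Z}R_{h,i}\enspace.
\]
The first sum in $G_h$ measures the agreement of $h$ with a vector that is the same for all the patterns. The second sum is the price of the bias, and it does not involve $OPT$.

\begin{lemma}\label{lem:gain}
For every $h\in\cH$, $\;\Psi_h\ge\Psi(\varnothing,\cN)+G_h/3-2\eta n$.
\end{lemma}
\begin{proof}
We claim that in iteration $i$ the total potential of a chosen unit of ratio $\rho$ increases by at least
\begin{equation}\label{eq:unit}
 \tau_i\left(\frac{(\rho-1)^2}{36}+\frac{\eps_ih_i(\rho-1+o_i)}{24}\right)-6\eta\enspace.
\end{equation}
For an easy bundle $\rho=1$, so~\eqref{eq:unit} is at most $\tau_i/24-6\eta$. Its actual increase is at least $\tau_i/3-6\eta$ by Observations~\ref{obs:easy} and~\ref{obs:main}. For a pair, apply Lemma~\ref{lem:moves} with $W^-=\sigma/2$ and $W^+-W^-=\eps_ih_i\tau_i/24$, and note that $W^-/\rho\ge\sigma/6\ge\tau_i/36$.

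By convexity, the average of~\eqref{eq:unit} over the $B$ units is at least $R_{h,i}+h_i\eps_io_i\tau_i/24-6\eta$. Bundles outside these units do not change, so the average potential of the $3B$ bundles increases by at least a third of this amount. The lemma follows by summing over $i\in Z$.
\end{proof}

The next lemma shows that the signs $\eps_i$ keep the price small for all the patterns at once.

\begin{lemma}\label{lem:price}
Let $h\in\cH$. Then $R_{h,i}\ge-h_i^2\tau_i/64$ for every $i\in Z$. Moreover, the final value of $\Pi_h$ obeys
\[
 \sum_{i\in Z_1}R_{h,i}\ge-\frac\theta6\ln\Pi_h\ge-\frac\theta6\ln|\cH|\enspace.
\]
\end{lemma}
\begin{proof}
The first bound follows from the identity $R_{h,i}=\frac{\tau_i}{36}(\xi_{h,i}+\frac34\eps_ih_i)^2-h_i^2\tau_i/64$.

For the second bound we may assume $\theta>0$, since otherwise all its terms are $0$. For $i\in Z_1$ we have $\frac\theta6\eps_ix_{h,i}=\tau_i\eps_ih_i\xi_{h,i}/24$, and $\tau_i\le\theta$ gives $\frac\theta6x_{h,i}^2\le\tau_i\xi_{h,i}^2/96$. Therefore,
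\[
 R_{h,i}\ge\frac\theta6\left(\eps_ix_{h,i}+x_{h,i}^2\right)\ge-\frac\theta6\ln(1-\eps_ix_{h,i})\enspace,
\]
where the last step uses $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$. Summing over $Z_1$ gives the first inequality. The weights $\Pi_h$ stay positive, and the choice of $\eps_i$ never increases their sum. Hence, $\Pi_h\le|\cH|$.
\end{proof}

We are ready to combine the above lemmata. Theorem~\ref{thm:main} follows from the next theorem.

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:main} has an approximation ratio of $1/2+\Omega(\sqrt{KL}/n)$, and makes $n^{1+o(1)}K2^{O(L)}$ queries and operations. It is incremental, and uses every element in at most $n^{o(1)}K2^{O(L)}$ updates.
\end{theorem}
\begin{proof}
Let $G=\max_{h\in\cH}G_h$, and let $S$ be the output. For every $h$, some state of a bundle of $h$ has potential at least $\Psi_h$. Thus, Lemmata~\ref{lem:complete} and~\ref{lem:gain} give
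\begin{equation}\label{eq:output}
 4f(S)\ge2f(OPT)+f(\varnothing)+\frac G3-\frac{6D+6}{n^2}\enspace.
\end{equation}

We bound $G$ using two patterns. The first is the pattern of $\cH_0$ with $h_i=o_i$ on $Z_0$. By the first part of Lemma~\ref{lem:price},
\[
 G\ge\left(\frac1{24}-\frac1{64}\right)\tau(Z_0)\ge\frac{\tau(Z_0)}{40}\enspace.
\]
For the second, apply Lemma~\ref{lem:code} to the vector $y$ that equals $\eps_io_i\tau_i$ on $Z_1$ and $0$ on $Z_0$. That lemma holds for every vector, so it does not matter that the signs $\eps_i$ depend on the code. We get a pattern $h\in\cH_1$ with $\sum_ih_i\eps_io_i\tau_i\ge\frac1{32}\sqrt{L/K}\,\tau(Z_1)$. This pattern vanishes on $Z_0$, so both parts of Lemma~\ref{lem:price}, together with $\theta\ln|\cH|\le C_1\tau(Z_0)$, give
\[
 G\ge\frac1{768}\sqrt{\frac LK}\,\tau(Z_1)-\frac{C_1}6\,\tau(Z_0)\enspace.
\]
The two bounds imply $\tau(Z_0)\le40G$ and $\sqrt{L/K}\,\tau(Z_1)\le768(1+7C_1)G$. Recall that $L\le K$ and that $Z$ holds the $K$ largest values $\tau_i$. So, for an absolute constant $c_1\in(0,1)$,
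\[
 G\ge c_1\sqrt{\frac LK}\,\tau(Z)\ge c_1\frac{\sqrt{KL}}n\,\tau([n])\enspace.
\]
By~\eqref{eq:mass}, $f(\varnothing)+G/3\ge c_1\sqrt{KL}/(9n)$. For large $n$ the error term of~\eqref{eq:output} is at most half of this quantity. Since $f(OPT)\le1$, we conclude that
\[
 f(S)\ge\frac{f(OPT)}2+\frac{c_1\sqrt{KL}}{72n}\ge\left(\frac12+\frac{c_1}{72}\cdot\frac{\sqrt{KL}}n\right)f(OPT)\enspace.
\]

Finding $A$ and the values $\tau_i$ takes $O(1)$ updates and queries per element. Selecting $Z$ and listing $\cH$ are within the stated bound on operations, since $K\le n$. Each iteration of the main loop takes $O(Bs|\cH|)$ updates, queries and operations, and updates only its own element. Finally, there are $3Bs^2|\cH|$ calls to \textsf{Complete}. The bounds on the cost follow from Lemma~\ref{lem:complete} and $|\cH|\le K2^{O(L)}$.
\end{proof}

\subsection{Tightness of the Guarantee}\label{sec:tight}

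In this section we describe the instances behind the upper bounds on the advantage. Let $f_0(S)=|S|(n-|S|)$ be the cut function of the complete graph. For a coloring $\chi\in\{-1,1\}^\cN$ and a number $\Delta\ge0$, write $\chi(S)=\sum_{u\in S}\chi_u$ and define
\[
 f_{\chi,\Delta}(S)=f_0(S)+\big(\max\{0,|\chi(S)|-\Delta\}\big)^2\enspace.
\]
Call $S$ \emph{balanced} if $|\chi(S)|\le\Delta$. The two functions agree on balanced sets.

\begin{observation}\label{obs:hard}
The function $f_{\chi,\Delta}$ is non-negative and submodular. If $\cN$ is balanced, then the value of every balanced set is at most $1/2+2\Delta/n$ times the maximum.
\end{observation}
\begin{proof}
Non-negativity is clear. For distinct $u,v\notin S$ we have $f_0(u\mid S+v)-f_0(u\mid S)=-2$. The corresponding difference for the second term is at most $2$, because $x\mapsto(\max\{0,|x|-\Delta\})^2$ has a $2$-Lipschitz derivative. This proves submodularity.

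The last claim is trivial for $\Delta>n/4$. Otherwise, the larger color class has value at least
\[
 \frac{n^2-\Delta^2}4+\left(\frac n2-\Delta\right)^2\ge\frac{n^2}2-n\Delta\enspace,
\]
while a balanced set has value at most $n^2/4$. The ratio is at most $\frac12(1-2\Delta/n)^{-1}\le1/2+2\Delta/n$.
\end{proof}

For completeness, we recall how this yields the bound of~\cite{FMV11} in the form used after Corollary~\ref{cor:main}. Take an algorithm making at most $q\ge n$ queries, fix its random bits, and run it on $f_0$. Choose $\chi$ uniformly at random, and let $\Delta=\sqrt{2n\ln(2n(q+2))}$. By Hoeffding's inequality, with probability at least $1-1/n$ the queries, the output and $\cN$ are all balanced. In this case the algorithm has the same run on $f_{\chi,\Delta}$. Averaging over the random bits, there is a coloring on which the expected ratio is at most $1/2+2\Delta/n+1/n=1/2+O(\sqrt{\log q/n})$.

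For a deterministic algorithm we may choose $\chi$ after seeing the run on $f_0$. If the algorithm is also incremental, then its pool has enough structure to allow a much smaller $\Delta$. Appendix~\ref{app:hard} uses this to prove Theorem~\ref{thm:hard}.

\section{Conclusions}

We have shown that deterministic polynomial time algorithms for unconstrained submodular maximization achieve the ratio $1/2+\Theta(\sqrt{\log n/n})$, so randomization does not improve even the order of the second term. For incremental algorithms it does reduce the cost: an advantage of $1/\sqrt n$ takes almost linearly many updates with randomization, and almost quadratically many without it.

The main question left open is whether the lower bounds of Theorem~\ref{thm:hard} extend to arbitrary value queries. It would also be interesting to remove the $n^{o(1)}$ factor from Theorem~\ref{thm:main}, which would give an advantage of $\Omega(1/\sqrt n)$ with $O(n^2)$ queries.

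\appendix

\section{Omitted Proofs}\label{app:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\gamma_\ell$ be the probability of one index of level $\ell$. Let $\alpha_\ell$ be the average of $v$ over this level, and set $\alpha_{B+1}=0$. Starting with $e_0=0$, for $\ell=1,\dots,B$ we obtain an integer $n_\ell$ by rounding $48p-e_{\ell-1}/\gamma_\ell$. We round up if $\alpha_\ell\ge\alpha_{\ell+1}$, and down otherwise. We then set
\[
 e_\ell=e_{\ell-1}+(n_\ell-48p)\gamma_\ell\enspace.
\]
This ensures $|e_\ell|\le\gamma_\ell$ and $e_\ell(\alpha_\ell-\alpha_{\ell+1})\ge0$. Since $|e_{\ell-1}|\le2\gamma_\ell$ and $48p\in[2,46]$, we have $0\le n_\ell\le48$.

Let $J$ contain, from each level $\ell$, the $n_\ell$ indices with the largest values of $v$. Then $|\pi(J)-p|=|e_B|\le\gamma_B\le\eta$. Moreover, summation by parts gives
\[
 \sum_{i\in J}\pi_iv_i-p\sum_{i\in I}\pi_iv_i\ge\sum_{\ell=1}^B(n_\ell-48p)\gamma_\ell\alpha_\ell=\sum_{\ell=1}^B(e_\ell-e_{\ell-1})\alpha_\ell=\sum_{\ell=1}^Be_\ell(\alpha_\ell-\alpha_{\ell+1})\ge0\enspace.\qedhere
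\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $Q$ be the smallest power of $4$ with $Q\ge K/L$, so that $Q\le4K/L$. We build vectors with $L$ blocks of $Q$ coordinates, and keep only their first $K$ coordinates. Accordingly, we pad $y$ with zeros and split it into blocks $y^1,\dots,y^L\in\bR^Q$. Let $W_1,\dots,W_Q$ be the rows of the Sylvester--Hadamard matrix of order $Q$.

We use the explicit expanders of Margulis and of Gabber and Galil~\cite{GG81} (see~\cite[Section~8]{HLW06}). For every perfect square $Q$ they give a graph on $Q$ vertices, of degree at most $8$, in which every set $U$ of at most $Q/2$ vertices has $\Omega(|U|)$ neighbors outside $U$. Connect every two vertices whose distance is at most a suitable constant. The result is a graph on $[Q]$ whose degrees are bounded by an absolute constant $d\ge1$, and in which, for all $U\subseteq[Q]$ and integers $t\ge0$,
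\begin{equation}\label{eq:expand}
 |\{v:\operatorname{dist}(v,U)\le t\}|\ge\min\{8^t|U|,\,Q/2\}\enspace.
\end{equation}

The set $\cC$ consists of all the vectors $(\pm W_{v_1},\dots,\pm W_{v_L})$, with all choices of the $L$ signs, for which some vertex $v$ obeys $\sum_\ell\operatorname{dist}(v,v_\ell)\le L$. We list them by enumerating $v$, the signs, and $L$ walks from $v$ of total length at most $L$. There are at most $Q\cdot2^L\binom{2L}Ld^L\le K2^{O(L)}$ choices, and each entry of a vector takes $O(\log(2K))$ operations.

Let $\nu_\ell=\|y^\ell\|_2$ and $\nu=\sum_\ell\nu_\ell\ge\|y\|_1/\sqrt Q$. For every block $\ell$ there is an integer $t_\ell\ge0$ for which the set
\[
 U_\ell=\{v:|\langle W_v,y^\ell\rangle|\ge2^{t_\ell-1}\nu_\ell\}
\]
has size at least $8^{-t_\ell}Q/4$. This is clear if $\nu_\ell=0$. If $\nu_\ell>0$ and there were no such integer, then the orthogonality of the rows would give the contradiction
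\[
 \nu_\ell^2=\frac1Q\sum_v\langle W_v,y^\ell\rangle^2\le\frac{\nu_\ell^2}4+\sum_{t\ge0}4^t\nu_\ell^2\cdot\frac{8^{-t}}4=\frac34\nu_\ell^2\enspace.
\]
By~\eqref{eq:expand}, at least $Q/4$ vertices are within distance $t_\ell$ of $U_\ell$. By averaging, there is a vertex $v$ for which $F=\{\ell:\operatorname{dist}(v,U_\ell)\le t_\ell\}$ obeys $\sum_{\ell\in F}\nu_\ell\ge\nu/4$.

Consider a knapsack of capacity $L$, and let each $\ell\in F$ be an item of cost $t_\ell$ and value $2^{t_\ell-1}\nu_\ell$. Taking a fraction $2^{-t_\ell}$ of every item is feasible, and has value at least $\nu/8$. Some optimal fractional solution has at most one fractional item. Hence, one of the following holds.
\begin{itemize}
\item A set $F'\subseteq F$ has cost at most $L$ and value at least $\nu/16$. Then let $v_\ell$ be a vertex of $U_\ell$ closest to $v$ for $\ell\in F'$, and let $v_\ell=v$ for the other blocks.
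\item A single item $\ell$ has value at least $\nu/16$. Then let $v_1=\dots=v_L$ be one vertex of $U_\ell$.
\end{itemize}
In both cases the tuple $(v_1,\dots,v_L)$ is allowed by the definition of $\cC$. Choose the signs so that every block contributes a non-negative amount. The resulting word $h$ obeys $\langle h,y\rangle\ge\nu/16\ge\frac1{32}\sqrt{L/K}\,\|y\|_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We use the following standard consequence of Banaszczyk's theorem~\cite{B98}. If a real matrix $M$ has $p\ge2$ rows and all its columns have Euclidean norm at most $\lambda$, then some $\pm1$ vector $\chi$ obeys $\|M\chi\|_\infty=O(\lambda\sqrt{\log p})$.

\begin{lemma}\label{lem:disc}
Consider a pool built by at most $T$ updates, where $T\ge n$. Suppose that all the elements, except for at most $k$, are used in at most $r$ updates each, where $r\ge1$. Then there is a coloring $\chi$ such that every set $S$ of the pool obeys $|\chi(S)|=O(\sqrt r\log^2T+\sqrt{k\log T})$.
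\end{lemma}
\begin{proof}
Join each set created by an update to the set it was created from, treating repeated sets as distinct nodes. Also join $\varnothing$ to $\cN$ by a path that adds the elements one at a time. This gives a tree with at most $2T$ edges. A depth first traversal of it is a sequence $\varnothing=S_0,S_1,\dots,S_t$, with $t\le4T$, that contains the whole pool and changes one element in each step. Let $U$ be the set of elements used in at most $r$ updates. Each of them is changed in at most $2(r+1)$ steps.

Let $M$ be the matrix with columns indexed by $U$ that has the row $\mathbf 1_{S_\beta\cap U}-\mathbf 1_{S_\alpha\cap U}$ for every dyadic interval $[\alpha,\beta]=[j2^\ell,(j+1)2^\ell]\subseteq[0,t]$, where $j,\ell\ge0$ are integers. It has at most $2t$ rows, and its entries lie in $\{-1,0,1\}$. An entry in the column of $u$ is non-zero only if $u$ is changed inside the interval. Each step lies in at most $1+\log_2t$ dyadic intervals, so every column has norm $O(\sqrt{r\log T})$. Banaszczyk's theorem gives a coloring of $U$ with $\|M\chi\|_\infty=O(\sqrt r\log T)$. Every vector $\mathbf 1_{S_j\cap U}$ is a sum of at most $1+\log_2t$ rows, and therefore $|\chi(S_j\cap U)|=O(\sqrt r\log^2T)$.

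Color the at most $k$ remaining elements uniformly at random. By Hoeffding's inequality and a union bound, with positive probability $|\chi(S_j\setminus U)|=O(\sqrt{k\log T})$ for all $j$.
\end{proof}

Run a deterministic incremental algorithm on $f_0$. Let $\chi$ be the coloring that Lemma~\ref{lem:disc} gives for its pool, and let $\Delta$ be the largest value of $|\chi(S)|$ in the pool. All the sets of the pool, including $\cN$, are balanced. Hence, the algorithm has the same run on $f_{\chi,\Delta}$ and outputs a balanced set. By Observation~\ref{obs:hard}, its advantage is at most $2\Delta/n$. The first item of Theorem~\ref{thm:hard} follows by taking $r=k=\sqrt T$, since at most $\sqrt T$ elements are used in more than $\sqrt T$ updates. The second item follows by taking $k=0$ and $T=nr$. The next claim completes the proof.

\begin{claim}
A randomized incremental algorithm achieves an expected ratio of $1/2+\Omega(1/\sqrt n)$ using $n^{1+o(1)}$ updates.
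\end{claim}
\begin{proof}
Let $\tau_{\max}=\max_i\tau_i$. We return the better of the outputs of two runs. The first is Algorithm~\ref{alg:main} with $K=L=1$. By the proof of Theorem~\ref{thm:alg}, its output obeys~\eqref{eq:output} with $G\ge\tau_{\max}/40$.

The second run is Algorithm~\ref{alg:main} with $Z=Z_1=[n]$, $Z_0=\varnothing$, $\theta=\tau_{\max}$ and $\cH=\{\mathbf 1,-\mathbf 1\}$, where the signs $\eps_i$ are independent and uniformly random. Observation~\ref{obs:main}, Lemma~\ref{lem:gain}, Inequality~\eqref{eq:output} and the bound $\sum_iR_{h,i}\ge-\frac\theta6\ln\Pi_h$ do not depend on the rule for choosing the signs. Thus, in this run
\[
 G\ge\frac1{24}\Big|\sum_{i=1}^n\eps_io_i\tau_i\Big|-\frac{\tau_{\max}}6\ln(\Pi_{\mathbf 1}+\Pi_{-\mathbf 1})\enspace.
\]
Since $x_{h,i}$ is determined before $\eps_i$ is drawn, $\bE[\Pi_h]=1$. Khintchine's inequality gives $\bE|\sum_i\eps_io_i\tau_i|\ge\|\tau\|_2/\sqrt3\ge\tau([n])/\sqrt{3n}$. Together with Jensen's inequality, this yields
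\[
 \bE[G]\ge\frac{\tau([n])}{24\sqrt{3n}}-\frac{\tau_{\max}}6\enspace.
\]
If the subtracted term is at most half of the first term, then the second run has $\bE[G]=\Omega(\tau([n])/\sqrt n)$. Otherwise, the first run has $G=\Omega(\tau([n])/\sqrt n)$. In both cases~\eqref{eq:mass} and~\eqref{eq:output} give the stated ratio. Each run has $O(1)$ patterns, and hence makes $n^{1+o(1)}$ updates.
\end{proof}

\end{document}
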